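# Factorial Convergence in Constrained Control of Fully Actuated Nonlinear Systems through Driftless Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast an input-constrained, fully actuated control-affine system with unknown Lipschitz dynamics can be driven to a target by inputs that are constant on the intervals of a prescribed partition. On the harmonic partition, the driftless method of Padmanabhan and Ornik leaves an error of order $1/n$ after $n$ intervals. We construct a controller, using exact state samples, whose error on this partition is at most $C^n/\sqrt{n!}$. It requires a sufficiently short first interval and a model mismatch $c$ smaller than the control authority $r$. This at least doubles the earlier threshold on $c$. For $c>r$ the task can be impossible, unless the drift is known to vanish at the target. We also prove that, with at least two states, a positive Lipschitz bound on the drift and a target distinct from the initial state, no deterministic controller guarantees an error below $n^{-(9+o(1))n}$. Under these conditions, the best guaranteed error is therefore $\exp(-\Theta(n\log n))$.

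**Key words:** Nonlinear control, constrained systems, driftless systems, sampled-data control, lower bounds.

## 1 Introduction

A controller for a poorly known nonlinear system must make up for the missing model through feedback. If its input is bounded and can change only at given instants, each change can remove only so much of the error. Padmanabhan and Ornik [1] proposed a simple scheme for this setting. They discard the drift, freeze the input matrix at the initial state, and steer the resulting linear driftless model to the target on each interval of a harmonic partition. Their main theorem states an error bound of order $1/n$ after $n$ intervals.

In this paper, we determine what can be achieved on such a partition, up to a constant factor in the exponent. We apply the driftless model to increments of the input, and occasionally re-estimate it. The error then scales with the square root of the *product* of all interval lengths so far, whereas in [1] it scales with the last length.

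### 1.1 Related Work

The closest results are Theorem 1 of [1] and its sequel [2]. The latter uses a geometric partition of a finite horizon and states an error of order $2^{-n}$. It also allows uncontrolled inputs, which we do not consider. Ornik [3] identifies velocities that remain available when the dynamics are known only at one point, and our Lemma 2 is a variant of that result. Ornik *et al.* [4] learn local dynamics from short test inputs. Meng *et al.* [5] use such tests to follow a line segment into a neighborhood of the target. The first two stages of our method follow these ideas.

Canceling unknown dynamics with the last observed velocity is the principle of time-delay control [6] and incremental dynamic inversion [7]. It also appears in sampled-data sliding mode control [8], and a related data-driven design is given in [9]. Refreshing a finite-difference matrix only occasionally is familiar from Shamanskii's method for nonlinear equations; see [10]. We claim none of these devices as new.

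Limits of sampled-data feedback are surveyed by Guo [11], where the question is whether stabilization is possible at all. Our lower bound concerns the rate, and uses an adversary in the tradition of Nemirovsky and Yudin [12]. We are not aware of an earlier factorial upper bound, or of a corresponding lower bound, for the problem of [1].

### 1.2 Contributions

For fully actuated Lipschitz systems with exact state samples, we prove the following.

- If $c<r$, the first interval is short enough, and the interval lengths $h_k$ decrease regularly to a small enough limit, then the error is at most $M\prod_{k\le n}(Kh_k)^{1/2}$ and the input constraint holds (Theorem 1). This gives factorial decay on the harmonic partition.
- With at least two states, a positive Lipschitz bound on the drift, and a target distinct from the initial state, every deterministic controller has worst-case error at least a constant times $(\kappa h_n^3/n^6)^n$ (Theorem 2). On the harmonic partition, both bounds are $\exp(-\Theta(n\log n))$.
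- The threshold $r$ cannot be raised, unless the drift is known to vanish at the target (Proposition 1).

Section 2 formulates the problem and Section 3 describes the controller. Sections 4 and 5 prove the upper and lower bounds. Section 6 gives examples, one of which shows that the theorem of [1] needs an additional restriction on its first interval. Section 7 discusses what remains open.

## 2 Problem Formulation

We write $\|\cdot\|$ for the $\infty$-norm and its induced matrix norm, and $e_i$ for coordinate vectors. Consider

$$\dot x=f(x)+g(x)u,\qquad x(0)=x_0\in\mathbb R^N,\qquad u(t)\in U:=[-1,1]^m. \tag{1}$$

We translate the target to $x_{tg}=0$. The *data* are $x_0$, a matrix $g_0$, and numbers $F_0,D_f,D_g\ge0$. Let $\Sigma$ be the class of all systems (1) such that

$$g(x_0)=g_0,\quad \|f(x_0)\|\le F_0,\quad f\text{ is }D_f\text{-Lipschitz},\quad g\text{ is }D_g\text{-Lipschitz}. \tag{2}$$

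The linear driftless approximation is $\dot x=g_0u$. As in [1], we assume full actuation.

**Assumption 1.** $\operatorname{rank}g_0=N$.

Let $D_S=D_f+D_g$. Define the *mismatch* and the *authority* by

$$c=F_0+D_S\|x_0\|,\qquad r=\min_{\|q\|_1=1}\|g_0^{\mathsf T}q\|_1. \tag{3}$$

By duality, $r$ is the radius of the largest ball about the origin contained in $g_0U$. In particular, $r\ge1/\|g_0^\dagger\|$, where $\dagger$ denotes the pseudoinverse. From (2),

$$\|f(x)+g(x)u-g_0u\|\le F_0+D_S\|x-x_0\|\qquad(u\in U). \tag{4}$$

A partition $0=t_0<t_1<\cdots$ has lengths $h_n=t_n-t_{n-1}$. We call it *regular* if

$$h_{n+1}\le h_n\quad\text{and}\quad h_{2n}\ge h_n/2\qquad(n\ge1). \tag{5}$$

Then $h_n\ge h_1/(2n)$, so $t_n\to\infty$. Examples are $h_n=t^*n^{-\alpha}$ with $0\le\alpha\le1$. The case $\alpha=1$ is the harmonic partition.

Write $x_n=x(t_n)$. A *controller* is a deterministic rule that selects $u_n\in U$ from the data, the partition and the samples $x_0,\dots,x_{n-1}$. The input $u_n$ is held on $[t_{n-1},t_n)$.

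**Problem 1.** Given the data and a partition, find a controller for which $x(t)\to0$ for every system in $\Sigma$, with the smallest possible worst-case error after $n$ intervals.

The controller of [1] is

$$u_n=-g_0^\dagger x_{n-1}/h_n,\qquad h_n=t^*/n. \tag{6}$$

Theorem 1 of [1] assumes $2c\|g_0^\dagger\|<1$ and $\|g_0^\dagger x_0\|\le t^*\le\overline t$, where $\overline t>0$ solves $2c\|g_0^\dagger\|(e^{D_S\overline t}-1)=D_S\overline t$. It states that $u_n\in U$ and $\|x_n\|\le (c/D_S)(e^{D_Sh_n}-1)$. Its first hypothesis implies $c<r/2$. We assume instead that

$$c<r\qquad\text{and}\qquad 2rD_Sh_1\le r-c. \tag{7}$$

## 3 Method

For the $n$th interval, define

$$p_n=\frac{x_n-x_{n-1}}{h_n},\qquad \ell_n=\max\{\|x_{n-1}\|,\|x_n\|\},\qquad S_n=\max_{[t_{n-1},t_n]}\|x(t)\|.$$

The mean velocity $p_n$ is known to the controller at $t_n$. The method has three stages. Its parameters $n_*,b,C_2,K_0$ are fixed in Section 4.

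*Stage 1: approach.* Let $c'=(c+rD_Sh_1)e^{D_Sh_1}$. Condition (7) gives $c'<r$, because $(1-y)e^y<1$ for $y>0$. Put $\mu=(r-c')/2$. Let $y(t)$ move from $x_0$ straight to $0$ at speed $\mu$, and then remain there. Choose $u_n\in U$ with

$$g_0u_n=\operatorname{sat}\!\Big(\frac{y(t_n)-x_{n-1}}{h_n}\Big),\qquad \operatorname{sat}(v)=\frac{v}{\max\{1,\|v\|/r\}}. \tag{8}$$

This stage ends at the first index $a\ge n_*$ with $\|x_a\|\le rh_a$.

*Stage 2: finding an approximate equilibrium input.* Apply $0,e_1,\dots,e_m$ on the next $m+1$ intervals. Let $\hat V$ be the affine map taking these inputs to their observed mean velocities. Put $\theta=(r+c)/(2r)<1$.

On the next $b$ intervals, of total length $T$, hold an input $u\in\theta U$ with $\hat V(u)=-x_{a+m+1}/T$. On one further interval, hold an input $u\in\theta U$ with $\hat V(u)=0$. This stage ends at $n_0=a+m+b+2$. Set $\lambda_0=C_2h_a^2$.

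*Stage 3: driftless control of increments.* Let $n_j=2^jn_0$. Block $j$ runs from $t_k$ to $t_{2k}$, where $k=n_j$. It starts with $m$ small test inputs, which define a matrix $G_j$:

$$u_{k+i}=u_k+\frac{\lambda_j}{h_k}e_i,\qquad G_je_i=\frac{h_k}{\lambda_j}(p_{k+i}-p_k),\qquad 1\le i\le m. \tag{9}$$

The rest of the block uses

$$u_{n+1}=u_n-G_j^\dagger\Big(p_n+\frac{x_n}{h_{n+1}}\Big),\qquad k+m\le n<2k. \tag{10}$$

The test amplitude for the next block is determined by

$$\lambda_{j+1}=K_0\lambda_j(K_0h_k)^{\lfloor(k-m)/2\rfloor}. \tag{11}$$

Law (10) asks the driftless model to change the velocity from $p_n$ to $-x_n/h_{n+1}$. Only the variation of the drift over two intervals is left uncompensated. The tests (9) shrink with the error, so they do not undo earlier progress.

## 4 Convergence and Boundedness Properties

Throughout this section, the partition is regular and (7) holds. The letter $C$ denotes constants depending only on the data. The number $h_*>0$ also depends only on the data, and is decreased finitely many times. Put $G=g(0)$ and $V(u)=f(0)+Gu$. We first prove two general lemmas, and then one lemma for each stage.

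**Lemma 1.** *If $u_n\in U$, then*

$$\|p_n-V(u_n)\|\le D_SS_n,\qquad S_n\le2\big(\|x_{n-1}\|+h_n\|V(u_n)\|\big),\qquad S_n\le2\ell_n.$$

*Proof.* On the interval, $\dot x=V(u_n)+\xi(t)$ with $\|\xi\|\le D_SS_n$. Also, $D_Sh_n\le1/2$ by (7). Integration gives the first two inequalities. At the fraction $\vartheta$ of the interval, $x$ differs from $(1-\vartheta)x_{n-1}+\vartheta x_n$ by at most $2\vartheta(1-\vartheta)h_nD_SS_n\le S_n/4$. This gives the third. ∎

**Lemma 2.** *Let $\nu=(r-c)/4$. If $\hat V$ is affine and $\|\hat V-V\|\le\nu$ on $U$, then $\hat V(\theta U)$ contains $\{v:\|v\|\le\nu\}$. Moreover, $\|G^{\mathsf T}q\|_1\ge(r-c)\|q\|_1$ for all $q$.*

*Proof.* By (4), $\|V(u)-g_0u\|\le c$ on $U$. Hence, for $\|q\|_1=1$,

$$\max_{u\in\theta U}q^{\mathsf T}\hat V(u)\ge\theta r-c-\nu=\nu.$$

Since $\hat V(\theta U)$ is compact and convex, it contains the stated ball. The second claim follows from $\|G-g_0\|\le c$. ∎

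**Lemma 3.** *For each $n_*$ there is an $n^*$, independent of the system in $\Sigma$, such that Stage 1 ends at an index $a\le n^*$. During this stage the state is bounded uniformly over $\Sigma$.*

*Proof.* Let $\rho_n=\|x_n-y(t_n)\|$, so that $\rho_0=0$. Suppose $\rho_{n-1}\le rh_1$. The driftless trajectory $\hat x(t)=x_{n-1}+(t-t_{n-1})g_0u_n$ stays on the segment from $x_{n-1}$ to $y(t_n)$. It is therefore within $\|x_0\|+rh_1$ of $x_0$. By (4),

$$\|\dot x-\dot{\hat x}\|\le c+rD_Sh_1+D_S\|x-\hat x\|.$$

Grönwall's inequality gives $\|x-\hat x\|\le c'h_n$ on the interval. By (8),

$$\|\hat x(t_n)-y(t_n)\|\le\max\{0,\rho_{n-1}+\mu h_n-rh_n\}.$$

Adding these bounds,

$$\rho_n\le\max\{c'h_n,\ \rho_{n-1}-\mu h_n\}.$$

By induction, $\rho_n\le rh_1$ throughout the stage, which proves boundedness.

Choose $n'\ge n_*$ with $y(t_{n'})=0$, and $n^*$ with $\mu(t_{n^*}-t_{n'})>rh_1$. If the stage had not ended by $n^*$, we would have $\rho_n>rh_n$ for $n'<n\le n^*$. Then $\rho_n\le\rho_{n-1}-\mu h_n$ for these $n$, forcing $\rho_{n^*}<0$. ∎

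**Lemma 4.** *There are $b$ and $C_2$, depending only on the data, such that if $a\ge m+b+2$ and $h_a\le h_*$, then Stage 2 is well defined, $\|u_{n_0}\|\le\theta$, and $\ell_{n_0}\le C_2h_a^2$.*

*Proof.* Write $h=h_a$. We have $\|x_a\|\le rh$, and $\|V\|\le c+\|g_0\|$ on $U$. Applying Lemma 1 to the $m+1$ tests gives a constant $C_1$ with

$$\|x_{a+m+1}\|\le C_1h,\qquad \max_U\|\hat V-V\|\le C_1h.$$

Take $b=\lceil2C_1/\nu\rceil$ and $h_*\le\nu/C_1$. Since $n_0\le2a$, all intervals of the stage have length in $[h/2,h]$. Thus $\|x_{a+m+1}\|/T\le\nu$, and Lemma 2 provides both required inputs.

The stage has a bounded number of intervals, so Lemma 1 gives $\|x\|\le Ch$ throughout it. Consequently $\|\dot x-\hat V(u)\|\le Ch$. Started at $x_{a+m+1}$, the model $\dot x=\hat V(u)$ is at $0$ at both $t_{n_0-1}$ and $t_{n_0}$. The true state at these two instants therefore has norm at most $C_2h^2$. ∎

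**Lemma 5.** *There is $K_0\ge1$, depending only on the data, with the following property. Let $k=n_j$, $h=h_k\le h_*$ and $\lambda=\lambda_j$. Suppose $\ell_k\le\lambda$ and $\|u_k\|+K_0\lambda/h\le1$. Then all inputs of block $j$ lie within $K_0\lambda/h$ of $u_k$, and*

$$\ell_{k+i}\le K_0\lambda\,(K_0h)^{\lfloor\max\{i-m,0\}/2\rfloor},\qquad 0\le i\le k. \tag{12}$$

*Proof.* All lengths in the block lie in $[h/2,h]$. The estimates below hold as long as the inputs applied so far belong to $U$, and their constants do not depend on $K_0$.

By Lemma 1, $\|V(u_k)\|\le\|p_k\|+2D_S\lambda\le3\lambda/h$. Hence $h\|V(u_{k+i})\|\le C\lambda$ for each test input. Applying Lemma 1 repeatedly,

$$S_{k+i}\le C\lambda,\qquad \|p_{k+i}-V(u_{k+i})\|\le C\lambda\qquad(0\le i\le m).$$

Thus (9) gives $\|G_j-G\|\le Ch$. By Lemma 2, for small $h_*$ the matrix $G_j$ has full row rank and $\|G_j^\dagger\|\le C$. It follows that

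$$\|I-GG_j^\dagger\|=\|(G_j-G)G_j^\dagger\|\le Ch.$$

Now consider a step (10), and put $q_n=p_n+x_n/h_{n+1}$. Then $\|q_n\|\le6\ell_n/h$ and

$$V(u_{n+1})+\frac{x_n}{h_{n+1}}=\big(V(u_n)-p_n\big)+(I-GG_j^\dagger)q_n.$$

The right side has norm at most $C\ell_n$. Lemma 1 then gives $S_{n+1}\le C\ell_n$. Since

$$\frac{x_{n+1}}{h_{n+1}}=\big(p_{n+1}-V(u_{n+1})\big)+\Big(V(u_{n+1})+\frac{x_n}{h_{n+1}}\Big),$$

we obtain $\|x_{n+1}\|\le C_3h\ell_n$ for a constant $C_3$.

Take $C_3h_*\le1/2$. During the steps (10), we then have $\ell_{n+1}\le\ell_n$ and $\ell_{n+2}\le C_3h\ell_n$. This proves (12) for large $K_0$.

Finally, $\|u_{n+1}-u_n\|\le C\ell_n/h$. Summing the geometric bounds gives $\|u_{n+1}-u_k\|\le K_0\lambda/h$ for large $K_0$. This estimate uses only the trajectory up to $t_n$. By induction on $n$, every input of the block belongs to $U$. ∎

We can now prove the main result.

**Theorem 1 (Input Constraint and Product Bound).** *Let Assumption 1 hold and let $c<r$. There is a constant $K$, depending only on the data, with the following property. Suppose a regular partition satisfies (7) and $\lim_n h_n<1/K$. Then, for every system in $\Sigma$, the controller of Section 3 satisfies $u_n\in U$ for all $n$, and*

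$$\|x(t)\|\le M\prod_{k=1}^n(Kh_k)^{1/2}\qquad\text{for all }n\ge1,\ t\in[t_{n-1},t_n]. \tag{13}$$

*The constant $M$ depends only on the data and the partition. In particular, $x(t)\to0$.*

*Proof.* Decrease $h_*$ so that $K_0^2h_*\le1/4$ and $4K_0C_2h_*\le1-\theta$. Put $K=\max\{4K_0,1/h_*\}$. Choose $n_*\ge m+b+2$ with $h_{n_*}\le h_*$. By Lemmas 3 and 4, the first two stages use inputs in $U$ and end at $n_0\le2n^*$, with $\ell_{n_0}\le\lambda_0$ and $\|u_{n_0}\|\le\theta$.

*Part 1: The input constraint.* Since $n_j\ge m+2$, (11) gives $\lambda_{j+1}\le\lambda_j/4$. By (5), $h_{n_{j+1}}\ge h_{n_j}/2$ and $h_{n_0}\ge h_a/2$. Therefore

$$\sum_{j\ge0}\frac{K_0\lambda_j}{h_{n_j}}\le\frac{2K_0\lambda_0}{h_{n_0}}\le4K_0C_2h_a\le1-\theta.$$

Lemma 5 now applies to each block in turn. It gives $\ell_{n_j}\le\lambda_j$ for all $j$, and $u_n\in U$ for all $n$.

*Part 2: The error.* In a block beginning at $k$, we have $K_0h_k\le1$, and $h_k\le2h_s$ for $k<s\le2k$. Hence the factor multiplying $\lambda$ in (12) is at most

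$$K_0(K_0h_k)^{-(m+1)/2}\prod_{s=k+1}^{k+i}(2K_0h_s)^{1/2}.$$

At most $1+\log_2n$ blocks have begun by index $n$, and each has $h_k\ge h_1/(2n)$. Multiplying over these blocks gives, for $n\ge n_0$,

$$\ell_n\le\lambda_0\,e^{O(\log^2n)}\prod_{s=n_0+1}^n(2K_0h_s)^{1/2},$$

where the implied constant depends only on the data and $h_1$.

The factor $e^{O(\log^2n)}$ is at most a constant times $2^{n/2}$, and $S_n\le2\ell_n$. Both $n_0$ and the state before $t_{n_0}$ are bounded uniformly over $\Sigma$. A suitable $M$ therefore gives (13). Its right side tends to zero because $\lim_n Kh_n<1$. ∎

**Corollary 1 (Convergence to the Target).** *Let Assumption 1 and (7) hold.*

*(i) On the harmonic partition, $S_n\le M(Kt^*)^{n/2}/\sqrt{n!}$. In particular, $\|x(t)\|\le\exp(-e^{t/t^*})$ for all large $t$.*

*(ii) On a uniform partition of length $h<1/K$, $S_n\le M(Kh)^{n/2}$.*

*Proof.* Substitute the lengths in (13). For the second claim in (i), note that $t\le t_n$ implies $n\ge e^{t/t^*-1}$, and that $S_n\le e^{-3n}$ for large $n$. ∎

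## 5 Optimality Properties

To prove a lower bound, we alter the drift away from the past trajectory, where the controller cannot have observed it. The difficulty is that the controller might return to the target along paths it has already explored. We prevent this with a rotating drift, under which trajectories with different inputs cannot stay close for long.

Identify $\mathbb R^2$ with $\mathbb C$, with Euclidean norm $|\cdot|$, and fix $\eta=10^{-3}$. Consider

$$\dot z=\mathrm iz+\phi(z)+w, \tag{14}$$

where $\phi$ is $\eta$-Lipschitz and the input $w\in\mathbb C$ is constant. An *arc* is a solution on a compact interval of length at most $\eta$. We use the same symbol for an arc and its image.

The field in (14) is $2$-Lipschitz. Grönwall's inequality therefore gives, for any times $s,t,t'$ on an arc $\gamma$,

$$\begin{aligned}|\dot\gamma(t)-\dot\gamma(s)|&\le3\eta|\dot\gamma(s)|,\\ |\gamma(t)-\gamma(t')-(t-t')\dot\gamma(s)|&\le3\eta|t-t'||\dot\gamma(s)|.\end{aligned} \tag{15}$$

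For arcs $\gamma$ and $\tilde\gamma$ corresponding to $(\phi,w)$ and $(\tilde\phi,\tilde w)$, it also gives

$$|\gamma(t)-\tilde\gamma(t)|\le2\big(|\gamma(0)-\tilde\gamma(0)|+|w-\tilde w|+\sup|\phi-\tilde\phi|\big),\qquad0\le t\le\eta. \tag{16}$$

**Lemma 6.** *Let $\gamma$ and $\beta$ be arcs for the same $\phi$, with inputs $w$ and $w'$. Suppose $|w-w'|\ge\Delta>0$ and $|\dot\gamma|\ge\Delta$ throughout. For every $\sigma>0$, the set of times at which $\operatorname{dist}(\gamma(t),\beta)\le\sigma$ has measure at most $20\sqrt{\sigma/\Delta}$.*

*Proof.* Let $T=10\sqrt{\sigma/\Delta}$, and suppose the measure exceeds $2T$. Then $2T<\eta$, and the set contains times $s_1<s_2<s_3$ with both gaps at least $T$. Restrict $\gamma$ to $[s_1,s_3]$ and put $v=|\dot\gamma(s_1)|$.

*Part 1: Coordinates.* By (15), the chord $\Xi=\gamma(s_3)-\gamma(s_1)$ satisfies $|\Xi|\ge T\Delta$. It differs from a chord of $\beta$ by at most $2\sigma\le\eta|\Xi|$. In particular, $\beta$ is not constant.

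Let $Y(z)=\mathrm iz+\phi(z)+w'$, and choose $z_*\in\beta$ within $\sigma$ of $\gamma(s_1)$. Rotations preserve the form of (14), so we may assume that $Y(z_*)=v'$ is real and positive. Comparing the two chords and using (15), we find that $\gamma$ has length at most $1.1\eta v'$, and that $\dot\gamma$ makes an angle of at most $0.01$ with the real line.

Both arcs thus lie in the square $Q$ with center $z_*$ and half-side $2\eta v'$. On $Q$ we have $|Y-v'|\le6\eta v'$. Denote real and imaginary parts by subscripts $1$ and $2$. On $Q$, the slope $\Lambda=Y_2/Y_1$ is $(3/v')$-Lipschitz and satisfies $|\Lambda|\le0.01$. The orbit of $Y$ through $z_*$ crosses $Q$ as the graph of a function $\chi$, and this graph contains $\beta$.

*Part 2: The gap between the arcs.* Put $Z=\gamma_2-\chi(\gamma_1)$ and $d=w-w'$. Then $|Z(s_j)|\le2\sigma$ for $j=1,2,3$. Since $\dot\gamma=Y(\gamma)+d$ and $\chi'(\xi)=\Lambda(\xi,\chi(\xi))$,

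$$\dot Z=q+AZ,\qquad q=d_2-\Lambda(\gamma)d_1,\qquad |A|\le3|\dot\gamma|/v'.$$

In particular, $\int|A|\,dt\le6\eta$.

Almost everywhere, $\frac d{dt}Y(\gamma)$ differs from $\mathrm i\dot\gamma$ by at most $\eta|\dot\gamma|$. Hence

$$\frac d{dt}\Lambda(\gamma)=\frac{Y_1\dot\gamma_1+Y_2\dot\gamma_2+R}{Y_1^2},\qquad |R|\le\eta|Y||\dot\gamma|.$$

Both $Y$ and $\dot\gamma$ are nearly parallel to the real line. This derivative therefore has constant sign and magnitude at least $v/(2v')$. Also, $0.99v'\le|Y(\gamma(s_1))|\le v+|d|$, so $|d|v/v'\ge0.49\Delta$.

If $|d_1|\ge|d_2|$, then $q$ is monotone with $|\dot q|\ge\Delta/6$. Otherwise $|q|\ge\Delta/2$ throughout. In both cases, $q$ does not change sign on at least one of the intervals $[s_j,s_{j+1}]$, and on that interval

$$\int|q|\,dt\ge\Delta T^2/12>8\sigma.$$

Variation of constants gives $|Z(s_{j+1})-e^{\int A}Z(s_j)|>7\sigma$. The bounds on $Z(s_j)$ and $Z(s_{j+1})$ make the left side less than $5\sigma$, a contradiction. ∎

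**Theorem 2 (Lower Bound).** *Let $N\ge2$, $D_f>0$ and $x_0\ne0$, and let the lengths $h_k$ be nonincreasing. There is $\kappa>0$, depending only on $D_f$ and $h_1$, such that for every controller and every $n\ge1$, some system in $\Sigma$ has*

$$\|x_n\|\ge\|x_0\|\Big(\frac{\kappa h_n^3}{n^6}\Big)^n. \tag{17}$$

*This remains true if each $u_{k+1}$ may depend on the entire trajectory on $[0,t_k]$.*

*Proof.* *Part 1: Reduction to the plane.* Choose two coordinates of $x$, including one at which $\|x_0\|$ is attained, and regard them as $z\in\mathbb C$. Put $\omega=\min\{D_f/2,\eta/(2h_1)\}$. Take $g\equiv g_0$. Let $f$ equal $\omega(\mathrm i(z-z_0)+\phi(z))$ in these two coordinates and zero in the others. If $\phi$ is $\eta$-Lipschitz and $\phi(z_0)=0$, this system belongs to $\Sigma$.

Multiply time by $\omega$. On the $k$th interval, $z$ then obeys (14) with an input $w_k$ determined by $u_k$. The other coordinates depend only on the inputs. The first $n$ intervals have lengths in $[H,\eta/2]$, where $H=\omega h_n$. Write $z_k$ for the $k$th sample, and define

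$$\tau=\frac Hn,\qquad\delta_0=|z_0|,\qquad\sigma_k=10^{-5}\Big(\frac\tau n\Big)^2\delta_k,\qquad\delta_{k+1}=\frac{\eta\tau\sigma_k}{32n}.$$

We construct $(k\eta/n)$-Lipschitz functions $\phi_k$ with $\phi_k(z_0)=0$, for $0\le k\le n$. Let $\Phi^k_s(\zeta,w)$ be the flow of (14) for $\phi_k$. Let $\beta_1,\dots,\beta_k$ be the first $k$ closed-loop arcs for $\phi_k$. We require

$$|\Phi^k_s(\zeta,w_j)|\ge\delta_k\qquad\text{for all }1\le j\le k,\ \zeta\in\beta_j,\ s\in[k\tau,H]. \tag{18}$$

For $k=0$, take $\phi_0=0$. For $k\ge1$, taking $s=H$ and the point of $\beta_k$ that precedes its end by time $H$ gives $|z_k|\ge\delta_k$. Since $\|x_n\|\ge|z_n|/\sqrt2$, the case $k=n$ of (18) proves (17).

*Part 2: The inductive step.* Assume (18) for some $k<n$. Put

$$\sigma=\sigma_k,\qquad w=w_{k+1},\qquad \Gamma=\{z_0\}\cup\beta_1\cup\dots\cup\beta_k.$$

We will choose $\phi_{k+1}$ equal to $\phi_k$ on $\Gamma$ and within $\sigma$ of it everywhere. By uniqueness of solutions, the first $k$ arcs and the inputs $w_1,\dots,w_{k+1}$ are then unchanged. By (16), the old arcs satisfy (18) at level $k+1$, because $\delta_k-2\sigma\ge\delta_{k+1}$.

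Let $\overline s=\omega h_{k+1}+H\le\eta$. On $[0,\overline s]$, put $\gamma(s)=\Phi^k_s(z_k,w)$ and $\tilde\gamma(s)=\Phi^{k+1}_s(z_k,w)$. It remains to arrange that

$$|\tilde\gamma(s)|\ge\delta_{k+1}\qquad\text{for }s\in[(k+1)\tau,\overline s]. \tag{19}$$

If $\gamma$ already satisfies this inequality, take $\phi_{k+1}=\phi_k$. Otherwise, choose $s_0$ in this interval with $|\gamma(s_0)|<\delta_{k+1}\le\delta_k/2$. Since $|\gamma(0)|\ge\delta_k$, (15) gives $|\dot\gamma|\ge\delta_k$ throughout.

*Part 3: The new arc visits unexplored points.* Let

$$J=\big[s_0-(k+1)\tau,\ s_0-(k+\tfrac12)\tau\big].$$

Suppose $s\in J$ and $|\gamma(s)-\zeta|\le\sigma$ for some $\zeta\in\beta_j$. Since $s_0-s\in[k\tau,H]$, (18) and (16) give

$$\delta_k/2\le|\Phi^k_{s_0-s}(\zeta,w_j)-\gamma(s_0)|\le2(\sigma+|w-w_j|).$$

Thus $|w-w_j|\ge\delta_k/5$. By Lemma 6 with $\Delta=\delta_k/5$, the arc $\gamma$ spends time at most $\tau/(4n)$ within distance $\sigma$ of $\beta_j$. By (15), it spends time at most $3\sigma/\delta_k\le\tau/(4n)$ within distance $\sigma$ of $z_0$.

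There are $k+1\le n$ such sets, and $J$ has length $\tau/2$. Hence $\operatorname{dist}(\gamma(s),\Gamma)>\sigma$ on a subset of $J$ of measure at least $\tau/4$.

*Part 4: Deflection.* Let $e=\mathrm i\dot\gamma(s_0)/|\dot\gamma(s_0)|$, and define

$$\psi(z)=\frac\eta n\min\{\operatorname{dist}(z,\Gamma),\sigma\},\qquad\phi_{k+1}=\phi_k+\psi e.$$

This function has the required Lipschitz constant and the properties promised in Part 2. The function $P(s)=\int_0^s\psi(\tilde\gamma)$ is nondecreasing and at most $\eta^2\sigma$. Grönwall's inequality gives

$$|\tilde\gamma(s)-\gamma(s)-P(s)e|\le3\eta P(s).$$

In particular, $|\tilde\gamma-\gamma|\le\sigma/2$. Since $J$ ends no later than $s_0-\tau/2$, Part 3 yields

$$P(s)\ge\frac{\eta\sigma\tau}{8n}=4\delta_{k+1}\qquad\text{for }s\ge s_0-\tau/2.$$

Now $e$ is perpendicular to $\dot\gamma(s_0)$. Combining the estimate on $\tilde\gamma-\gamma$ with (15),

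$$|\tilde\gamma(s)-\gamma(s_0)|\ge\tfrac12\max\{|s-s_0||\dot\gamma(s_0)|,\ P(s)\}.$$

For $s<s_0-\tau/2$, the first entry of the maximum is at least $\tau\delta_k/2\ge4\delta_{k+1}$. The right side is therefore at least $2\delta_{k+1}$ for every $s$. Since $|\gamma(s_0)|<\delta_{k+1}$, this proves (19) and completes the induction. ∎

Combining the two theorems gives the optimal rate. Define

$$E_n=\inf_{\text{controllers}}\ \sup_{\Sigma}\ \sup_{t\ge t_n}\|x(t)\|.$$

**Corollary 2 (Optimal Rate).** *Let Assumption 1 and (7) hold, with $N\ge2$, $D_f>0$ and $x_0\ne0$. If $h_n=t^*n^{-\alpha}$ with $0<\alpha\le1$, then*

$$n^{-(3\alpha+6+o(1))n}\le E_n\le n^{-(\alpha/2-o(1))n}.$$

*Consequently, as $\varepsilon\to0$, the least $n$ with $E_n\le\varepsilon$ is $\Theta\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big)$.*

*Proof.* The lower bound is (17). The right side of (13) is eventually decreasing, so the upper bound follows from Stirling's formula. Inverting $\log(1/E_n)=\Theta(n\log n)$ gives the last claim. ∎

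We finally show that the threshold in (7) cannot be raised.

**Proposition 1 (Sharp Threshold).** *Let Assumption 1 hold. If $c>r$ and $F_0+D_f\|x_0\|>0$, then for some system in $\Sigma$, no measurable input with values in $U$ gives $x(t)\to0$.*

*Proof.* Choose $q$ attaining the minimum in (3), and $v$ with $\|v\|=q^{\mathsf T}v=1$. Put

$$f(x)=(F_0+D_f\|x-x_0\|)v,\qquad g(x)=g_0-\min\Big\{1,\frac{D_g\|x-x_0\|}r\Big\}\,vq^{\mathsf T}g_0.$$

Since $\|vq^{\mathsf T}g_0\|=r$, this system belongs to $\Sigma$. For every $u\in U$,

$$q^{\mathsf T}(f(0)+g(0)u)\ge F_0+D_f\|x_0\|-\max\{0,r-D_g\|x_0\|\}>0.$$

By continuity, $q^{\mathsf T}\dot x$ is bounded below by a positive constant in a ball about $0$. No trajectory can remain in that ball forever. ∎

## 6 Examples

### 6.1 Example 1: Constant drift

Let $f\equiv f_0\ne0$ and $g\equiv g_0$. The law (6) gives exactly $x_n=t^*f_0/n$. Thus the order $1/n$ is a property of that law and cannot be improved by a finer analysis. It needs order $1/\varepsilon$ intervals to reach accuracy $\varepsilon$. Under (7), Corollary 1 needs only $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ intervals, uniformly over $\Sigma$.

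### 6.2 Example 2: A long first interval

Condition (7) does not cover every $t^*$ allowed in [1]. This example shows that no theorem can cover that whole range. Take

$$\dot x=c+x+u,\qquad x_0=x_{tg}=0,\qquad c=\frac2{e^4-1}.$$

Here $D_S=g_0=1$, $2c<1$ and $\overline t=4$. The choice $t^*=4$ therefore meets the hypotheses of [1, Theorem 1]. However, (6) gives $u_1=0$ and $x_1=2$. From then on, $\dot x>1$ for every admissible input, so the state diverges.

No other controller succeeds on the whole class. For any $u_1$, one of the two drifts $\pm c+x$ gives $|x_1|\ge2$, from which the state cannot return.

The discrepancy arises because the Grönwall step in [1] omits the error present at the start of an interval. None of our proofs uses that theorem.

## 7 Discussion

We showed that, under (7), driftless control of input increments reduces the error on the harmonic partition from order $1/n$ to $C^n/\sqrt{n!}$. Under the hypotheses of Corollary 2, the resulting order $n\log n$ of the exponent is optimal among deterministic controllers.

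These guarantees have a cost in simplicity. Our controller has memory, applies test inputs, and uses $F_0,D_f,D_g$ to set its parameters, whereas [1] needs these bounds only to choose $t^*$. The proof also relies on exact measurements and time-invariant dynamics. Several questions remain open.

- *The constant in the exponent.* On the harmonic partition, we place $\log(1/E_n)/(n\log n)$ asymptotically between $1/2$ and $9$. We have not determined its limit, or whether one exists.
- *Uniform partitions.* Here our upper bound is exponential in $n$, while our lower bound is $e^{-O(n\log n)}$.
- *Scalar systems and randomized controllers.* The proof of Theorem 2 needs a transverse direction and an adversary that can predict the next input. It covers neither case.
- *Underactuated systems.* Lemma 2 relies on Assumption 1. It would be useful to know which underactuated systems admit a bound like (13).
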